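# Data-Dependent Matrix–Vector Complexity of Exact Support Vector Machine Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear convergence bounds for the soft-margin support vector machine (SVM) usually depend on error-bound constants that say little about the classification task. We give a bound that depends instead on how many training points lie near the optimal margin. We consider the SVM with a regularized or absent intercept, and we count matrix–vector products with the data in exact arithmetic, treating all other computation as free. Suppose that at most $k$ points lie in some band around the margin, and that an effective condition number, computed from the numbers of points in wider bands, is at most $\kappa$. We give a deterministic method that returns the exact optimal classifier after $\tilde O(k+\kappa^{1/3})$ products. The hidden factor is polylogarithmic in the sample size and the penalty parameter. The method does not know $k$ or $\kappa$, and its stopping condition is valid on every dataset. We also prove that every deterministic method needs $\Omega(k+\kappa^{1/3})$ products on some dataset with these parameters, even to reproduce the optimal classifier's predictions on the training points whose score has magnitude at least $1/2$. Up to logarithmic factors, the two tasks therefore have the same deterministic complexity on these classes of data.

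## 1. Introduction

A first-order method for the support vector machine (SVM) learns about its $n$ training points by multiplying vectors by the data matrix and its transpose. Hough and Vavasis (2025) ask how the number of iterations needed for classification depends on the geometry of the data. They perturb the dual problem and give a test certifying that individual points are correctly classified by the perturbed optimum. They then bound the number of FISTA iterations when the data consist of two small balls and a small fraction of noise.

This leaves three questions. Which property of an arbitrary dataset controls the cost? Can the perturbation be removed? Is it cheaper to identify the well-classified points than to solve the optimization problem?

We answer these questions for deterministic methods, with cost measured in matrix–vector products. Let $w^*$ be the optimal classifier, let $\gamma$ be the penalty parameter, and let $N(t)$ count the points whose optimal signed margin lies within $t$ of $1$. The hinge loss has curvature at most about $\gamma N(t)/t$ when averaged at scale $t$ around the optimum. For data in the unit ball, we prove that $w^*$ can be computed exactly with
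$$
\tilde O\left(1+\inf_{\Delta>0}\left[N(\Delta)+\sup_{t\ge\Delta}\min\left\{\frac{\gamma N(t)}{t},\frac{\|w^*\|^2}{t^2}\right\}^{1/3}\right]\right)
$$
products, where $\tilde O$ hides a power of $\log(n(2+\gamma))$. The dimension, the singular values of the data and the angles between support vectors do not appear, even inside a logarithm. The data need not be separable, and the dual solution need not be unique.

For example, suppose $N(t)\le k+O(nt)$ for all $t$. Then $\tilde O(1+k+(\gamma n)^{1/3})$ products suffice, and so do $\tilde O(1+k+(n\|w^*\|)^{2/5})$. By comparison, the general FISTA bound for the perturbed problem grows like $(\gamma n)^{1/2}$. Our method stores vectors and solves convex subproblems between products, so this comparison concerns access to the data and not running time.

**Related work.** Linear rates for the unperturbed dual have been obtained from Hoffman-type error bounds (Wang and Lin, 2014). Gladin and Ibodova (2026) give a recent analysis of cyclic coordinate descent. Restarted primal–dual methods depend similarly on sharpness constants (Applegate et al., 2023). Such constants can degenerate when two data points approach each other. Shalev-Shwartz and Zhang (2013) avoid this problem by using essentially our counting function $N$ to analyze stochastic dual coordinate ascent. Their rates are sublinear in general, and linear when no point is near the margin.

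For the hard-margin problem with margin $\epsilon$, Kornowski and Shamir (2025) proved a deterministic lower bound of order $\epsilon^{-2/3}$ products. Karmarkar, O'Carroll and Sidford (2025, 2026a) improved the classical upper bound and then matched this lower bound up to logarithms; see also their parallel algorithms (2026b). These bounds are polynomial in the inverse accuracy and so do not give exact solutions. Our Lemma 6 is a composite version of their theorem. The exponent $2/3$ and the idea of learning a direction whenever a step fails are theirs. We give a short proof based on mirror prox (Nemirovski, 2004), a step-size search in the style of Monteiro and Svaiter (2010), and an entropy whose shift grows during the run.

Three other ingredients have precedents. Replacing points of known sign by one linear term goes back at least to Portnoy and Koenker (1997). Maintaining a feasible iterate alongside a working set appears in Johnson and Guestrin (2015). Lemma 7 is an $\ell_1$ analogue of the recursive regularization of Allen-Zhu (2018).

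**Outline.** Section 2 defines the problem and the stopping condition and states the main results. Section 3 develops two saddle-point subroutines. Section 4 proves the upper bound, and Section 5 proves the lower bound. One proof is deferred to the appendix.

**Contributions.** Theorem 2 bounds the matrix–vector cost of exact SVM training on every dataset in terms of $N$, $\gamma$ and $\|w^*\|$. Theorem 3 shows that neither term of this bound can be improved by more than logarithmic factors for deterministic methods, even if only the confidently classified points must be labeled. The main tools are a solver whose cost depends only logarithmically on the penalty (Lemma 7), and a procedure that halves the exact objective gap while reading only $O(k)$ new points (Lemma 10).

## 2. Support Vector Machines

Let $z_1,\dots,z_n\in\mathbb R^d$ be the training points multiplied by their labels. Assume $\|z_i\|\le1$, and let $Z$ have rows $z_i^T$. For $\gamma>0$ we consider
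$$
\min_w\ P(w):=\tfrac12\|w\|^2+\gamma\sum_{i=1}^n(s_i(w))_+,\qquad s_i(w):=1-z_i^Tw. \tag{1}
$$
After appending a constant feature and rescaling, this includes the H-SVM of Hough and Vavasis (2025), in which the intercept is regularized.

Write $w^*$ for the minimizer, $P^*=P(w^*)$ and $s_i^*=s_i(w^*)$. The minimizer is characterized by the existence of $r^*\in[0,\gamma]^n$ with
$$
w^*=Z^Tr^*,\qquad r_i^*=\gamma\ \text{ if }s_i^*>0,\qquad r_i^*=0\ \text{ if }s_i^*<0. \tag{2}
$$
In particular $\|w^*\|\le\gamma n$, and for every $w$,
$$
P(w)\ \ge\ \tfrac12\|w\|^2+(r^*)^Ts(w)\ =\ P^*+\tfrac12\|w-w^*\|^2. \tag{3}
$$

An algorithm is given $n$, $d$ and $\gamma$. It accesses $Z$ only through *products* $Zw$ and $Z^Ty$, and its cost is the number of products. Reading one row costs one product. We call a function or set *known* if it is determined by the answers received so far. Convex optimization and saddle-point problems with known data may be solved exactly at no cost. Throughout,
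$$
\Lambda:=\log_2(n(2+\gamma)).
$$

### 2.1 A stopping condition

Let $S\subseteq[n]$ index rows that have been read, and assign a side $\sigma_i\in\{\pm1\}$ to each $i\notin S$. Define
$$
f_S(w):=\tfrac12\|w\|^2+\gamma\sum_{i\in S}(s_i(w))_++\gamma\sum_{i\notin S,\ \sigma_i=1}s_i(w),\qquad v_i(w):=-\sigma_is_i(w).
$$
One further product makes $f_S$ known. The quantity $v_i(w)$ is positive when point $i$ is not on its assigned side of the margin, and
$$
P(w)=f_S(w)+\gamma\sum_{i\notin S}(v_i(w))_+. \tag{4}
$$

**Lemma 1.** *Let $\hat w$ minimize $f_S$. If $v_i(\hat w)\le0$ for all $i\notin S$, then $\hat w=w^*$.*

**Proof.** By (4), $P(\hat w)=f_S(\hat w)\le f_S(w^*)\le P^*$. ∎

This test costs one product and requires no assumption on the data. When it succeeds, it also gives the optimal signed margin of every training point.

### 2.2 Data-dependent parameters and main results

Let $N(t):=\#\{i:|s_i^*|\le t\}$. For $k\ge0$ and $\kappa\ge1$, we say that the instance $(Z,\gamma)$ has **type $(k,\kappa)$** if there is a $\Delta>0$ such that
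$$
N(\Delta)\le k\qquad\text{and}\qquad\min\left\{\frac{\gamma N(t)}t,\frac{\|w^*\|^2}{t^2}\right\}\le\kappa\quad\text{for all }t\ge\Delta. \tag{5}
$$
Every choice of $\Delta$ gives a type, so this describes the data and does not restrict them.

**Theorem 2.** *There is a deterministic algorithm that returns $w^*$ exactly on every instance of (1). It is not given $k$ or $\kappa$. On an instance of type $(k,\kappa)$ it uses $O\big((k+\kappa^{1/3})\Lambda^7\big)$ products.*

In the *labeling problem*, an algorithm outputs a sign for each $i\in[n]$. That sign must equal the sign of $z_i^Tw^*$ whenever $|z_i^Tw^*|\ge1/2$.

**Theorem 3.** *Let $T\ge1$ be an integer. No deterministic algorithm solves the labeling problem with $T$ products on all instances of type $(5T+3,1)$. The same is true for type $(0,(36T)^3)$. Both statements hold with $n$, $d$ and $\gamma$ bounded by a fixed polynomial in $T$.*

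The class of instances of type $(k,\kappa)$ grows with both parameters. Hence labeling and exact training both have worst-case deterministic complexity $\tilde\Theta(k+\kappa^{1/3})$ on this class.

**Corollary 4.** *Suppose $N(t)\le k+Cnt$ for all $t>0$, where $k\ge1$ and $C>0$. Then the number of products used is*
$$
O\Big(\big(k+\min\{(C\gamma n)^{1/3},(Cn\|w^*\|)^{2/5}\}\big)\Lambda^7\Big).
$$

**Proof.** With $\Delta=k/(Cn)$ we have $N(\Delta)\le2k$ and $\gamma N(t)/t\le2C\gamma n$ for $t\ge\Delta$. If $w^*\ne0$, take instead $\Delta=(Cn)^{-3/5}\|w^*\|^{2/5}$. Then both $Cn\Delta$ and $(\|w^*\|/\Delta)^{2/3}$ equal $(Cn\|w^*\|)^{2/5}$. If $w^*=0$, the instance has type $(0,1)$. ∎

The next consequence makes no assumption about the optimum or the label noise.

**Corollary 5.** *Let $z_i=y_ih_i$, where the pairs $(h_i,y_i)$ are i.i.d., $y_i\in\{\pm1\}$, and $h_i$ has an origin-symmetric log-concave distribution in the unit ball. Then the expected number of products is $O((1+\gamma n)\Lambda^8)$. For the choice $\gamma=64/n$ of Hough and Vavasis (2025), this is polylogarithmic in $n$ in every dimension.*

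**Proof.** The algorithm uses two products when $\gamma<1/n$ (see Section 4.3), so assume $\gamma\ge1/n$. Let $w^{(i)}$ minimize (1) with the $i$th term deleted. That term is $\gamma$-Lipschitz, so strong convexity gives $\|w^*-w^{(i)}\|\le\gamma$.

For fixed $w$, the variable $|h_i^Tw|$ is zero or has a nonincreasing density. It therefore lies within $t$ of $1$ with probability at most $2t$. Since $w^{(i)}$ is independent of $h_i$, we get $\mathbb E N(t)\le2n(t+\gamma)$.

Taking $\Delta=\gamma$, condition (5) holds with
$$
k=N(\gamma),\qquad\kappa=\gamma n+\sum_{j\ge0:\ 2^j\gamma<1}2^{-j}N(2^{j+1}\gamma).
$$
Their expectations are $O(\gamma n)$ and $O(\gamma n\Lambda)$. Apply Theorem 2 and Jensen's inequality. ∎

## 3. Saddle-point subroutines

In this section $A$ is a matrix with $O(n)$ rows, each of norm at most $1$, accessed through products. The set $W$ is a known Euclidean ball of radius $R$, the function $f$ is known, continuous and convex on $W$, and $b$ is a known vector. In our applications the rows of $A$ are signed copies of rows of $Z$, so a product with $A$ costs one product with $Z$.

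**Lemma 6.** *Let $Y$ be a known nonempty compact convex subset of a known $\ell_1$ ball of radius $m$. Let $h$ be known, continuous and convex on $Y$, and put*
$$
\mathcal L(w,y)=f(w)+y^T(b+Aw)-h(y).
$$
*For $\epsilon\in(0,1]$, a deterministic algorithm using $O(\epsilon^{-2/3}\log(2n))$ products finds $(\bar w,\bar y)\in W\times Y$ with*
$$
\max_{y\in Y}\mathcal L(\bar w,y)-\min_{w\in W}\mathcal L(w,\bar y)\le\epsilon Rm.
$$

*The proof is given in Appendix A.*

The dual box of the SVM has $\ell_1$ radius of order $\gamma n$, so a direct application of Lemma 6 is expensive. The next lemma moves both this radius and the objective accuracy into a logarithm. In exchange, it allows a tolerance $\lambda$ in each residual.

**Lemma 7.** *Let $\Omega=\prod_i[0,\gamma_i]$ and $\Gamma=\sum_i\gamma_i$. Put*
$$
\mathcal L(w,y)=f(w)+y^T(b+Aw),\qquad g(y)=\min_{w\in W}\mathcal L(w,y).
$$
*Let $0<\lambda\le R$, $\eta>0$ and $\ell=\lceil\log_2(2+2R\Gamma/\eta)\rceil$. With $O(\ell^{5/3}(R/\lambda)^{2/3}\log(2n))$ products one can find $w\in W$ and $\hat y\in\Omega$ such that*
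$$
\mathcal L(w,y)\le g(\hat y)+\eta+\lambda\|y-\hat y\|_1\qquad\text{for all }y\in\Omega. \tag{6}
$$

**Proof.** The case $\Gamma=0$ is trivial. Put $\mu=\lambda/(\ell+1)$ and $\epsilon_t=2^{2-t}R\Gamma$. We construct points $y_1,\dots,y_{\ell+1}\in\Omega$ and write
$$
\mathcal L_t(w,y)=\mathcal L(w,y)-\mu\sum_{j\le t}\|y-y_j\|_1,\qquad g_t(y)=\min_{w\in W}\mathcal L_t(w,y).
$$
The invariant is $g_{t-1}(y_t)\ge\max_\Omega g_{t-1}-\epsilon_t$.

Let $w_c$ be the center of $W$, and let $y_1$ maximize $y^T(b+Aw_c)$ over $\Omega$. The function $g(y)$ differs from $y^T(b+Aw_c)+\min_Wf$ by at most $R\Gamma$. Thus the invariant holds for $t=1$.

Given $y_t$, let
$$
Y_t=\{y\in\Omega:\|y-y_t\|_1\le2\epsilon_t/\mu\}.
$$
Apply Lemma 6 to $\mathcal L_t$ on $W\times Y_t$ with $\epsilon=\mu/(4R)$. This gives a pair $(w,y_{t+1})$ with gap at most $\epsilon_t/2$. By the invariant,
$$
g_t(y)\le g_t(y_t)+\epsilon_t-\mu\|y-y_t\|_1\qquad(y\in\Omega).
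$$
So every maximizer of $g_t$ over $\Omega$ lies in $Y_t$, and the invariant holds for $t+1$. Since $g_t(y_{t+1})\ge g_t(y_t)-\epsilon_t/2$, the same inequality gives $\|y_{t+1}-y_t\|_1\le3\epsilon_t/(2\mu)$.

Return the last pair $(w,\hat y)$, where $\hat y=y_{\ell+1}$. The concave function $\phi(y)=\mathcal L_\ell(w,y)-g_\ell(\hat y)$ is nonnegative at $\hat y$. It is at most $\epsilon_\ell/2$ on $Y_\ell$, which contains all points of $\Omega$ within distance $\epsilon_\ell/(2\mu)$ of $\hat y$. For a point $y$ farther away, concavity on the segment from $\hat y$ to $y$ gives $\phi(y)\le\mu\|y-\hat y\|_1$. As $\epsilon_\ell/2\le\eta$, we conclude that
$$
\phi(y)\le\eta+\mu\|y-\hat y\|_1\qquad(y\in\Omega).
$$
By the triangle inequality, removing the $\ell$ penalty terms adds at most $\ell\mu\|y-\hat y\|_1$. This proves (6). The cost is that of $\ell$ calls to Lemma 6. ∎

**Corollary 8.** *Let $a(w)=b+Aw$ and $0<\delta\le R$. At the cost of Lemma 7 with $\lambda=\delta/2$, one can find $w\in W$ such that*
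$$
f(w)+\sum_i\gamma_i(a_i(w)-\delta)_+\le f(u)+\sum_i\gamma_i(a_i(u))_++\eta\qquad\text{for all }u\in W.
$$

**Proof.** Apply Lemma 7 with each $b_i$ decreased by $\delta/2$. Then
$$
g(\hat y)\le f(u)+\sum_i\gamma_i(a_i(u))_+-\tfrac\delta2\|\hat y\|_1.
$$
Substitute this and $\|y-\hat y\|_1\le\|y\|_1+\|\hat y\|_1$ into (6). The terms in $\hat y$ cancel. Move $\frac\delta2\|y\|_1$ to the left and maximize over $y\in\Omega$. ∎

## 4. Data-dependent classification and termination guarantees

The algorithm has two phases. The first places almost every point on its optimal side of the margin. The second finds the exceptions and solves the problem exactly.

### 4.1 Sorting the points

Call index $i$ *$\delta$-unsorted at $x$* if
$$
|s_i^*|>3\delta\qquad\text{and}\qquad\operatorname{sign}(s_i^*)\,s_i(x)<\delta.
$$

Given a ball $W$ of radius $R\ge\delta$, the procedure $\mathrm{Sort}(W,\delta)$ applies Lemma 7 to
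$$
\mathcal L(w,y)=\tfrac12\|w\|^2+\sum_{i=1}^n\big[y_i^+(s_i(w)+2\delta)+y_i^-(s_i(w)-2\delta)\big],\qquad y_i^\pm\in[0,\gamma/2].
$$
It uses $\lambda=\delta/2$ and $\eta=\min\{\gamma\delta,\delta^2\}/4$, and returns the primal point $x$.

**Lemma 9.** *If $w^*\in W$, then at most $10N(3\delta)+1$ indices are $\delta$-unsorted at $x$, and*
$$
\|x-w^*\|^2\le\tfrac12\delta^2+5\gamma\delta N(3\delta).
$$

**Proof.** Let $y^*$ have both of its $i$th entries equal to $r_i^*/2$. By (3),
$$
\mathcal L(w,y^*)=P^*+\tfrac12\|w-w^*\|^2.
$$
By (2), $(\hat y_i^\pm-r_i^*/2)s_i^*=-|\hat y_i^\pm-r_i^*/2|\,|s_i^*|$. Since $g(\hat y)\le\mathcal L(w^*,\hat y)$, it follows that
$$
g(\hat y)+\lambda\|\hat y-y^*\|_1\le P^*+\sum_{i,\pm}|\hat y_i^\pm-r_i^*/2|\,\big(\tfrac52\delta-|s_i^*|\big)\le P^*+\tfrac52\gamma\delta N(3\delta).
$$

Let $q$ be the number of unsorted indices. Obtain $y$ from $y^*$ by changing one entry for each of them. If $s_i^*<0$, raise $y_i^+$ from $0$ to $\gamma/2$. If $s_i^*>0$, lower $y_i^-$ from $\gamma/2$ to $0$. Each change increases $\mathcal L(x,\cdot)$ by at least $\gamma\delta/2$ and contributes $\gamma\delta/4$ to $\lambda\|y-y^*\|_1$. Now (6) and the triangle inequality give
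$$
\tfrac12\|x-w^*\|^2+\tfrac14\gamma\delta q\le\eta+\tfrac52\gamma\delta N(3\delta).
$$
Both claims follow. ∎

### 4.2 Reducing the exact objective gap

Throughout this subsection, suppose that $w^*\in W$ and $N(3\delta)\le k$. Put $K=11k+1$ and $x_0=\mathrm{Sort}(W,\delta)$. Define
$$
S_0=\{i:|s_i(x_0)|<\delta\},\qquad\sigma_i=\operatorname{sign}s_i(x_0)\quad(i\notin S_0).
$$
The sides $\sigma_i$ never change afterward.

By Lemma 9, all but $K$ indices satisfy both $|s_i^*|>3\delta$ and $\operatorname{sign}(s_i^*)s_i(x_0)\ge\delta$. Consequently
$$
|S_0|\le K,\qquad\#\{i\notin S_0:v_i(w^*)>-3\delta\}\le K. \tag{7}
$$

We maintain a pair $(x,S)$ with $S\supseteq S_0$ and
$$
v_i(x)\le-\delta\qquad\text{for all }i\notin S. \tag{8}
$$
The pair $(x_0,S_0)$ satisfies (8).

Smoothing the hinges at scale $\delta$ can introduce an error of order $\gamma\delta K$, which may be far larger than the remaining gap. To avoid it, we combine a lower model of $P$, which guarantees progress, with an upper model, which keeps most unread points away from the margin.

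**Lemma 10.** *Let $(x,S)$ satisfy (8), and let $J\ge0$ be an integer. With $J+1$ calls to Corollary 8, each with $\eta=2^{-J}\gamma\delta$, and $O(J+K)$ further products, one can find $(x',S')$ satisfying (8) such that $S\subseteq S'$, $|S'\setminus S|\le8K$, and*
$$
P(x')-P^*\le\tfrac12\big(P(x)-P^*\big)+2^{1-J}\gamma\delta K.
$$

**Proof.** Define
$$
F_-(w)=f_S(w)+\gamma\sum_{i\notin S}(v_i(w)-\delta)_+,\qquad F_+(w)=f_S(w)+\gamma\sum_{i\notin S}(v_i(w)+2\delta)_+,
$$
and let $U(w)=\{i\notin S:v_i(w)>-\delta\}$. By (4),
$$
F_-(w)\le P(w)\le F_+(w)-\gamma\delta|U(w)|. \tag{9}
$$

For $j=0,\dots,J$, put $\beta_j=2^{-j}$ and $\Phi_j=(1-\beta_j)F_-+\beta_jF_+$. Each $\Phi_j$ is convex. Apply Corollary 8 to
$$
f_S+\sum_{i\notin S}\big[(1-\beta_j)\gamma(v_i)_++\beta_j\gamma(v_i+3\delta)_+\big].
$$
By (4) and (7), this function is at most $P^*+3\beta_j\gamma\delta K$ at $w^*$. We therefore obtain a point $w_j$ with
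$$
\Phi_j(w_j)\le P^*+4\beta_j\gamma\delta K. \tag{10}
$$

We claim that the polygonal path through $w_0,\dots,w_J$ contains a point $w$ with
$$
|U(w)|\le8K,\qquad F_-(w)\le P^*+4\beta_J\gamma\delta K. \tag{11}
$$
There are three cases.

1. Suppose $F_-(w_0)\le P^*$. Take $w=w_0$. Since $\Phi_0=F_+$ and $P(w_0)\ge P^*$, inequalities (9) and (10) give $|U(w_0)|\le4K$.

2. Suppose the first index with $F_-(w_j)\le P^*$ is some $j\ge1$. Choose $w$ between $w_{j-1}$ and $w_j$ with $F_-(w)=P^*$. Since $\Phi_j\le\Phi_{j-1}$, convexity and (10) give $\Phi_j(w)\le P^*+8\beta_j\gamma\delta K$. Thus $F_+(w)-F_-(w)\le8\gamma\delta K$, and (9) gives $|U(w)|\le8K$.

3. Otherwise $F_-(w_J)>P^*$. Take $w=w_J$. Then (10) gives $F_+(w)-F_-(w)\le4\gamma\delta K$. It also gives the required bound on $F_-(w)$, because $F_-\le\Phi_J$.

The algorithm does not need $P^*$ to find such a point. Once the products $Zw_j$ are computed, $F_-$ and $U$ are known along the path. The algorithm minimizes $F_-$ over the closed subset of the path on which $|U|\le8K$, and the minimizer $w$ satisfies (11).

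Set $x'=(x+w)/2$ and $S'=S\cup U(w)$, and read the new rows. For $i\notin S'$, both $v_i(x)$ and $v_i(w)$ are at most $-\delta$, so (8) is preserved. For $i\notin S$, condition (8) gives
$$
(v_i(x'))_+\le\tfrac12(v_i(w)-\delta)_+.
$$
Also $f_S(x)=P(x)$. Convexity of $f_S$ and (4) now give $P(x')\le\frac12P(x)+\frac12F_-(w)$, and (11) completes the proof. ∎

The procedure $\mathrm{Finish}(W,\delta,k)$ starts from $(x_0,S_0)$ and applies Lemma 10 a total of $I$ times, where
$$
J=\left\lceil\log_2\left(2+\frac{32\gamma K}\delta\right)\right\rceil,\qquad I=\left\lceil\log_2\frac{8(4R\gamma n+2R^2)}{\delta^2}\right\rceil.
$$
It then runs the test of Lemma 1.

We will also call this procedure when its hypotheses may be false. It gives up if $|S_0|>K$, if some path contains no point with $|U|\le8K$, or if the final test fails. In every case it reads $O(KI)$ rows.

**Lemma 11.** *If $w^*\in W$ and $N(3\delta)\le k$, then $\mathrm{Finish}(W,\delta,k)$ returns $w^*$.*

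**Proof.** Since $\|x_0-w^*\|\le2R$ and $\|w^*\|\le\gamma n$, we have $P(x_0)-P^*\le4R\gamma n+2R^2$. By Lemma 10, the final pair $(x,S)$ satisfies
$$
P(x)-P^*\le2^{-I}(4R\gamma n+2R^2)+2^{2-J}\gamma\delta K\le\delta^2/4.
$$
By (3), $\|x-w^*\|<\delta$. Then (8) gives $v_i(w^*)<0$ for all $i\notin S$, so $P=f_S$ in a neighborhood of $w^*$. Hence $w^*$ is the unique minimizer of $f_S$, and the test succeeds. ∎

### 4.3 Data-dependent complexity

**Algorithm 1** (exact SVM training).

1. Compute $w=\gamma\sum_iz_i$. If $s_i(w)\ge0$ for all $i$, return $w$.
2. For $T=1,2,4,\dots$ with $T<n$, and for each pair of powers of two with $1/(8n^4)\le\delta_1\le\delta_0\le\gamma n$:
   - Set $x=0$ and $\delta=\delta_0$.
   - While $\delta>\delta_1$, replace $x$ by $\mathrm{Sort}(B(x,8T^{3/2}\delta),\delta)$ and then halve $\delta$.
   - Run $\mathrm{Finish}(B(x,8T^{3/2}\delta_1),\delta_1,T)$. If its test succeeds, return its output.
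3. Read all $n$ rows and solve (1).

Here $B(x,R)$ is the ball with center $x$ and radius $R$.

**Proof of Theorem 2.** By (2) and Lemma 1, every returned point is $w^*$.

*Cost of one value of $T$.* Step 1 succeeds whenever $\|w^*\|<1$, since all $s_i^*$ are then positive. We may therefore assume $1\le\|w^*\|\le\gamma n$.

Every $\delta$ used lies in $[1/(8n^4),\gamma n]$. Hence $I$, $J$ and the parameter $\ell$ of Lemma 7 are all $O(\Lambda)$. Each call to Lemma 7 has $R/\lambda=16T^{3/2}$, so it costs $O(T\Lambda^{8/3})$. One pair $(\delta_0,\delta_1)$ leads to $O(\Lambda^2)$ such calls and $O(T\Lambda+\Lambda^2)$ further products. There are $O(\Lambda^2)$ pairs. One value of $T$ therefore costs $O(T\Lambda^7)$.

*Success.* Let $T$ be the smallest power of two with $T\ge\max\{k,\kappa^{1/3}\}$. If $T\ge n$, the entire algorithm costs $O(n\Lambda^7)$, which is within the claimed bound. Suppose $T<n$. It suffices to show that this value of $T$ succeeds.

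We may assume $\Delta\ge n^{-4}$ in (5). Indeed, suppose $\Delta<n^{-4}$. If $N(n^{-4})\ge1$, then (5) gives $\kappa\ge\min\{\gamma n^4,n^8\}\ge n^3$, contradicting $T<n$. So $N(n^{-4})=0$, and $n^{-4}$ can replace $\Delta$.

Choose the power of two $\delta_0$ such that
$$
4T^{3/2}\delta_0<\|w^*\|\le8T^{3/2}\delta_0.
$$
Let $\delta_1$ be the largest power of two not exceeding $\min\{\delta_0,\Delta/3\}$. This pair lies in the range searched by the algorithm.

We show by induction that every ball used for this pair contains $w^*$. The first does by the choice of $\delta_0$. Consider a scale $\delta$ with $\delta_1<\delta\le\delta_0$. Then $3\delta>\Delta$ and $\|w^*\|^2/(3\delta)^2>T^3\ge\kappa$, so (5) forces $\gamma N(3\delta)\le3\delta T^3$. By Lemma 9, the new center satisfies
$$
\|x-w^*\|^2\le\tfrac12\delta^2+15T^3\delta^2\le\big(8T^{3/2}\delta/2\big)^2.
$$
Thus the next ball contains $w^*$.

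Finally, $N(3\delta_1)\le N(\Delta)\le T$, so Lemma 11 applies. Summing the costs over the powers of two up to $T$ proves the theorem. ∎

## 5. A matching lower bound

We use the resisting-oracle method of Nemirovski (1992), which Kornowski and Shamir (2025) applied to linear separability. The additional difficulty is that the second family in Theorem 3 must have no point near the optimal margin. We arrange this by splitting each fractional dual multiplier among many copies of a point, and moving some copies across the margin in a direction that the algorithm has not queried.

**Proof of Theorem 3.** Put $M=20T^{3/2}$. Set $\tau=0$ for the first family and $\tau=1/(2M)$ for the second. Let $a=(2+2\tau M)\sqrt T$, so that $2\sqrt T\le a\le3\sqrt T$.

*Step 1: the base matrix.* We work in $\mathbb Re_0\oplus\mathbb R^{2T+1}$. Let $v_1,\dots,v_{T+1}\in\mathbb R^{2T+1}$ and $u_1,\dots,u_T\in\mathbb R^{2T}$ be orthonormal families, to be chosen below, and write $v=v_{T+1}$. Define
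$$
G=\frac14\left[\sum_{t<T}u_t(v_t-v_{t+1})^T+u_T\big(v_T-v/\sqrt T\big)^T\right].
$$
Since $\|G\|\le1/2$, its rows $g_i$ have norm at most $1/2$. The matrix $Z_0$ has three kinds of rows:

- $J_1$ copies of each of the $4T$ *chain rows* $z_i^\pm=\frac{1+\tau}2e_0\pm g_i$;
- $J_0$ copies of the *balancing row* $z_b=\big(\frac2M-\frac{1+\tau}2\big)e_0+\frac aMv_1$;
- $T+2$ zero rows, called *probes*.

All these rows have norm at most $3/4$. The integers $J_0$ and $J_1$ will depend only on $T$, and we set $\gamma=M/J_0$.

*Step 2: answering the queries.* A product with $Z_0$ is determined by $v_1$ and one product $Gx$ or $G^Ty$. Fix $v_1$ in advance. After receiving query $t$, choose $u_t$ orthogonal to the earlier $u_j$ and to all vectors $y$ queried so far. Choose $v_{t+1}$ orthogonal to the earlier $v_j$ and to all vectors $x$ queried so far. The dimensions allow both choices. The answer to query $t$ then involves only $u_1,\dots,u_t$ and $v_1,\dots,v_t$, so it is consistent with the final matrix.

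After $T$ queries, $v$ is orthogonal to every vector multiplied by $Z_0$. Let $\Pi$ be the orthogonal projector onto the span of the vectors multiplied by $Z_0^T$; its rank is at most $T$. Whenever $\Pi q=0$, the matrix $Z_0+qv^T$ gives the same answers as $Z_0$.

There are $T+2$ probes. We can therefore choose a vector $p$, supported on the probes, with
$$
\Pi p=0,\qquad\sum_ip_i=0,\qquad\|p\|_\infty=3/4.
$$
Our two instances will be $Z_\pm=Z_0+(q\pm p)v^T$ for a suitable $q$ with $\Pi q=0$.

*Step 3: a candidate optimum.* Let
$$
\bar x=v+T^{-1/2}\sum_{t\le T}v_t,\qquad\bar w=2e_0+\bar x.
$$
Then $G\bar x=0$, $v^T\bar w=1$ and $\|\bar w\|^2=6$. At $\bar w$, the chain rows have margin $1+\tau$, and the balancing row has margin at most $-1+7/M<-1/2$.

Put $y=4\sum_t(t/\sqrt T-a)u_t$. Direct substitution gives
$$
G^Ty+av_1-2\tau Mv=\bar x,\qquad\|y\|_1\le\sqrt{2T}\cdot4a\sqrt T\le M.
$$
We may thus choose $r_i^\pm\ge0$ with total sum $M$ and $r_i^+-r_i^-=y_i$. These weights satisfy
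$$
\sum_{i,\pm}r_i^\pm(z_i^\pm-2\tau v)+Mz_b=\bar w. \tag{12}
$$

*Step 4: the first family.* Take $\tau=0$, $J_0=J_1=1$ and $q=0$. Then $\gamma=M$ and $n=5T+3$. Give the chain rows the multipliers $r_i^\pm$, and give all other rows the multiplier $\gamma$.

The chain rows have margin exactly $1$. The probes have margin less than $1$ and sum to zero. By (2) and (12), $\bar w$ is optimal for both $Z_+$ and $Z_-$. Taking $\Delta=\|\bar w\|$ shows that both instances have type $(5T+3,1)$.

One probe has margin $3/4$ in one instance and $-3/4$ in the other. The algorithm gives the same output on both, so it fails on one of them.

*Step 5: the second family.* Take
$$
\tau=\frac1{2M},\qquad J_0=\lceil80TM^2\rceil,\qquad J_1=\lceil2T(30J_0/\tau)^2\rceil.
$$
Choose nonnegative integers $j_i^\pm$ with sum $J_0$ and $|\gamma j_i^\pm-r_i^\pm|\le\gamma$. Among the copies of $z_i^\pm$, select the $j_i^\pm$ with the smallest diagonal entries of $\Pi$. Let $F$ be the set of selected rows.

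Since $\operatorname{tr}\Pi\le T$ and $J_1\ge2J_0$, each selected diagonal entry is at most $2T/J_1$. Hence $\xi:=\Pi\mathbf 1_F$ satisfies
$$
\|\xi\|\le J_0\sqrt{2T/J_1}\le\tau/30.
$$
Set $q=-2\tau(\mathbf 1_F-\xi)$. Then $\Pi q=0$, and all rows of $Z_\pm$ have norm at most $1$.

Fix either instance. Let $\mathcal B$ consist of $F$, the balancing rows and the probes, so that $|\mathcal B|\le3J_0$. Let $\hat w$ be $\gamma$ times the sum of the rows in $\mathcal B$. By (12),
$$
\|\hat w-\bar w\|\le4T\gamma+2\tau\gamma\cdot3J_0\|\xi\|\le\frac\tau{10}+\frac\tau{10}.
$$
It follows that, up to an error of at most $\tau/4$, the margins at $\hat w$ are as follows.

| Rows | Margin |
|---|---|
| chain rows in $F$ | $1-\tau$ |
| other chain rows | $1+\tau$ |
| balancing rows | less than $-1/2$ |
| probes | $\pm p_i$ |

So $\mathcal B$ is exactly the set of rows with margin below $1$, and $\hat w=w^*$ by (2). Moreover $N(\tau/2)=0$ and
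$$
\frac{\|w^*\|^2}{(\tau/2)^2}\le112M^2\le(36T)^3.
$$
Both instances therefore have type $(0,(36T)^3)$. One probe has margin above $1/2$ in one instance and below $-1/2$ in the other, so the algorithm again fails. ∎

The lower bound persists when a regularized intercept is required. Replace each row $z_i$ by the two rows $(z_i,\pm1)/\sqrt2$, one in each class. By symmetry the new optimum is $(\sqrt2w^*,0)$. The margins are unchanged, and both type parameters at most double.

## 6. Conclusion

The distribution of the optimal margins bounds the number of matrix–vector products needed to train an SVM exactly. The bound requires no perturbation of the dual, no cluster model and no error-bound constant. On the instances of a given type it is optimal for deterministic methods up to logarithmic factors, even if only the confidently classified points must be labeled. This is a worst-case statement within each type, and early stopping may still help on particular datasets.

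We have not bounded the running time or memory of the subproblems, and we report no experiments. It remains open whether the same number of products can be achieved with nearly linear work per product, and whether randomized methods can use fewer.

## Appendix A. Proof of Lemma 6

**Normalization.** Translate the centers of both balls to the origin, which costs two products. Absorb the resulting linear terms and $b$ into $f$ and $h$, and rescale so that $R=m=1$. Write $y=y^+-y^-$ with nonnegative parts of total mass at most $1$, and replace $A$ by the rows of $A$ and $-A$.

We may thus assume that $W$ is the unit ball, $b=0$, and $Y\subseteq\{y\in\mathbb R^{n'}_{\ge0}:\|y\|_1\le1\}$ with $n'=O(n)$. In this appendix $z=(w,y)$ denotes a point of $W\times Y$.

**The divergence.** For a vector $c>0$, define
$$
D_c(z',z)=\tfrac12\|w'-w\|^2+\sum_i\int_{y_i}^{y_i'}\frac{y_i'-s}{s+c_i}\,ds.
$$
This is the Bregman divergence of $\frac12\|w\|^2+\sum_i(y_i+c_i)\log(y_i+c_i)$. It does not increase when $c$ increases. The inequality $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ gives
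$$
\|w'-w\|^2+\big\|\sqrt{y'+c}-\sqrt{y+c}\big\|^2\le2D_c(z',z), \tag{13}
$$
where square roots are taken entrywise.

Start at any $z^0=(w^0,y^0)$ with $c_i=y_i^0+1/n'$. Then
$$
D_c(u,z^0)\le D_0:=2+2\log(n'+1)\qquad\text{for all }u\in W\times Y.
$$

**The algorithm.** We maintain a point $z$, a vector $c\ge y$, and an orthonormal list of vectors whose products with $A$ are known. The list is initially empty. Let $\Pi$ project onto its span, and put $E=A(I-\Pi)$, so that $A-E$ is known. Write
$$
\psi(z)=f(w)+h(y),\qquad G_A(z)=(A^Ty,-Aw),\qquad G_E(z)=(E^Ty,-Ew),
$$
and set $\rho_0=\epsilon^{1/3}$.

A trial begins by computing $G_E(z)$. For $\rho>0$, let $\hat z(\rho)$ be the unique saddle point in $(w',y')\in W\times Y$ of the known function
$$
f(w')+y'^T(A-E)w'+y^TEw'+y'^TEw-h(y')+18\rho\big[D_c((w',y),z)-D_c((w,y'),z)\big].
$$
Choose $\rho\ge\rho_0$ so that $\hat z=\hat z(\rho)$ satisfies
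$$
2D_c(\hat z,z)\le\rho^2,\qquad\text{with equality if }\rho>\rho_0. \tag{14}
$$
Such a $\rho$ exists by the intermediate value theorem. Indeed, $\hat z(\rho)$ is continuous by compactness and uniqueness, and $D_c$ is bounded. Next compute
$$
z^+=\operatorname*{argmin}_{u\in W\times Y}\ \langle G_A(\hat z),u\rangle+\psi(u)+18\rho D_c(u,z).
$$

Test whether
$$
\sum_i(y_i+c_i)(Ev)_i^2\le\rho^2\|v\|^2\qquad\text{for }v=\hat w-w\text{ and }v=\hat w-w^+. \tag{15}
$$
If (15) fails for some $v$, *reject* the trial and append $(I-\Pi)v/\|(I-\Pi)v\|$ to the list. Otherwise *accept* the trial, move to $z^+$, and raise $c_i$ to $4y_i^+$ for every $i$ with $y_i^+>c_i$. Each trial uses $O(1)$ products.

**Accepted trials.** The three-point inequalities for $\hat z$ and $z^+$ give, for every $u\in W\times Y$,
$$
\langle G_A(\hat z)-G_E(\hat z-z),\hat z-z^+\rangle+\psi(\hat z)-\psi(z^+)\le18\rho\big[D_c(z^+,z)-D_c(z^+,\hat z)-D_c(\hat z,z)\big],
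$$
$$
\langle G_A(\hat z),z^+-u\rangle+\psi(z^+)-\psi(u)\le18\rho\big[D_c(u,z)-D_c(u,z^+)-D_c(z^+,z)\big].
$$
When these are added, the error term is
$$
\langle G_E(\hat z-z),\hat z-z^+\rangle=(\hat y-y)^TE(\hat w-w^+)-(\hat y-y^+)^TE(\hat w-w).
$$

Let $p^2=2D_c(\hat z,z)$ and $q^2=2D_c(z^+,\hat z)$. Write $\alpha=\sqrt{y+c}$, and define $\hat\alpha$ and $\alpha^+$ in the same way. Entrywise,
$$
\hat y-y=(\hat\alpha-\alpha)\big(2\alpha+(\hat\alpha-\alpha)\big),
$$
$$
y^+-\hat y=(\alpha^+-\hat\alpha)\big(2\alpha+2(\hat\alpha-\alpha)+(\alpha^+-\hat\alpha)\big).
$$
Use Cauchy–Schwarz, (13), (15), the bound $\|Ev\|_\infty\le\|v\|$, and $p\le\rho$. The error term is then at most
$$
pq(2\rho+p)+pq(2\rho+2p+q)\le7\rho pq+\rho q^2\le9\rho\big[D_c(\hat z,z)+D_c(z^+,\hat z)\big].
$$
Therefore, for every $u=(u_w,u_y)$,
$$
\mathcal L(\hat w,u_y)-\mathcal L(u_w,\hat y)\le18\rho\big[D_c(u,z)-D_c(u,z^+)-\tfrac12D_c(\hat z,z)\big]. \tag{16}
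$$

Fix a saddle point $z^\circ=(w^\circ,y^\circ)$ of $\mathcal L$. For $u=z^\circ$, the left side of (16) is nonnegative. Thus the nonnegative potential $D_c(z^\circ,z)$, initially at most $D_0$, never increases. By (14), an accepted trial with $\rho>\rho_0$ lowers it by at least $\rho_0^2/4$. There are at most $4D_0/\rho_0^2$ such trials.

**The shifts remain small.** Suppose $c_i$ is raised to $4y_i$, where $y_i>c_i$ is the current coordinate. If $y_i<2y_i^\circ$, the new value is at most $8y_i^\circ$. Otherwise the change lowers the potential by
$$
\int_{y_i^\circ}^{y_i}(s-y_i^\circ)\left(\frac1{s+c_i}-\frac1{s+4y_i}\right)ds\ \ge\ \frac{y_i^2}8\left(\frac1{2y_i}-\frac1{4y_i}\right)=\frac{4y_i}{128}.
$$
All these decreases sum to at most $D_0$. Since initially $\|c\|_1\le2$, at all times
$$
\|c\|_1\le10+128D_0.
$$

**Rejected trials.** Let $a_i^T$ be the rows of $A$. A unit vector $v'$ appended to the list satisfies
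$$
\sum_ic_i(a_i^Tv')^2>\rho_0^2/2,
$$
because (15) failed and $y\le c$. This remains true when $c$ later increases. Sum over the list and apply Bessel's inequality to each row. The number of rejected trials is at most $2(10+128D_0)/\rho_0^2$.

**Termination.** Stop after $\lceil18D_0\rho_0/\epsilon\rceil$ accepted trials with $\rho=\rho_0$. Return the average of all accepted points $\hat z$, with weights proportional to $1/\rho$.

Divide (16) by $18\rho$ and sum over the accepted trials. Increasing $c$ only decreases $D_c$, so the right sides sum to at most $D_0$. The weights $1/(18\rho)$ sum to at least $D_0/\epsilon$. By convexity and concavity, the average has gap at most $\epsilon$. The total number of trials is
$$
O\big(D_0(\rho_0/\epsilon+\rho_0^{-2})\big)=O(\epsilon^{-2/3}\log(2n)).\qquad∎
$$
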